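# Scenario-Completed Hedge and Sublinear Regret for Adversarial MDP with Perturbed Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial MDPs are a standard model of Reinforcement Learning (RL) in a changing environment, yet most guarantees allow only the costs to change. We study an adversary that also perturbs every transition distribution, in every episode, by at most $\epsilon$, while the learner receives only bandit feedback. Known regret bounds for this problem are either linear in the number of episodes $K$ or exponential in the horizon. We give the first bound that is neither. Let $N$ be the number of state-action pairs over all steps, and write $\epsilon=N^{-\beta}$. We show that: (i) regret $\mathrm{poly}(N)K^{1-\Omega(1)}$ is attainable for every $\beta>1$ and for no $\beta<1$; (ii) the optimal exponent of $K$ is $\frac12+\frac1{4\beta}+O(\beta^{-2})$; (iii) polynomial-time learners cannot avoid the linear term unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

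## 1 Introduction

The adversarial MDP (Even-Dar et al., 2009) describes an agent whose costs change arbitrarily over time. For a fixed transition function, regret of order $\sqrt K$ is attainable even with unknown transitions and bandit feedback (Jin et al., 2020). However, whatever changes the costs usually has some effect on the dynamics too. For example, another agent may determine our costs and also have a slight influence on where we move. We study this situation of *perturbed transitions*: the dynamics change arbitrarily, but always stay within distance $\epsilon$ of an unknown nominal model.

Transitions with a bounded range were studied by Yu & Mannor (2009) in an average-reward model, and their regret can grow linearly with time. For episodic MDPs, the state of the art is the $\tilde O(\mathrm{poly}(N)(\sqrt K+C^P))$ bound of Jin et al. (2023). Here $N=HSA$ for horizon $H$, $S$ states per step and $A$ actions, and $C^P$ is the total corruption of the transitions. In our setting $C^P$ can be of order $\epsilon HK$, so this bound is also linear. One can instead treat the transitions as fully adversarial, but the regret in that model is exponential in $H$ (Tian et al., 2021). It has remained open whether a persistent perturbation, even one of inverse-polynomial size, allows sublinear regret with polynomial dependence on the size of the MDP.

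**Our Contributions.** We show that it does, and we locate the threshold. Let $\alpha^*(\beta)$ be the best exponent in a regret bound $\mathrm{poly}(N)K^{\alpha}$ when $\epsilon=N^{-\beta}$.

1. *Sublinear regret.* Our algorithm, Scenario-Completed Hedge (SCH), shows that $\alpha^*(\beta)<1$ for every $\beta>1$. Conversely, $\alpha^*(\beta)=1$ for every $\beta<1$.

2. *The rate.* For every $\beta\ge2$,
$$\frac12+\frac1{4\beta}\ \le\ \alpha^*(\beta)\ \le\ \frac12+\frac1{4\beta-2}.$$
In particular, no inverse-polynomial perturbation allows regret $\mathrm{poly}(N)\sqrt K$.

3. *Computation.* SCH takes exponential time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time guarantee must contain a term of order $\epsilon K$. So for $\beta>1$ the linear term of earlier work is necessary computationally, but not statistically.

The main technical challenge is that the perturbation may be correlated with the costs of the same episode, which biases the usual estimators at order $\epsilon$. The learner cannot estimate the perturbation, because it sees only one trajectory before the perturbation changes. We cancel the bias up to any order $m$ at a variance of about $N^m$, and our lower bound shows that $N$ is the right base.

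### 1.1 Additional Related Work

For fixed unknown transitions, the optimal dependence on $S$ was recently obtained by Kulkarni et al. (2026), and the minimax rate by Li & Tsuchiya (2026) and Zhang (2026). With fully adversarial transitions, full information allows sublinear regret (Abbasi-Yadkori et al., 2013), but the problem is computationally hard (see also Liu et al., 2022). Wang et al. (2026) handle bandit feedback by importance sampling over whole trajectories.

Closest to our work, besides Jin et al. (2023), is Schlisselberg et al. (2026). They allow arbitrary transitions at a fixed subset of the steps, and their regret is exponential in the size of that subset. In our model all steps are perturbed. Other lines of work assume that the opponent changes slowly (Radanovic et al., 2019) or weaken the benchmark (Tian et al., 2021; Liu et al., 2026).

Our proofs use several known ideas:

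- Exponential weights with least-squares or kernel estimates (Dani et al., 2007; Chatterji et al., 2019).
- Bonuses that offset the comparator's estimation error (Luo et al., 2021). Like Lancewicki et al. (2023), we use one term linear and one term quadratic in the ridge norm of the features.
- Deterministic scenarios (Ng & Jordan, 2000), and optimism at unknown pairs (Brafman & Tennenholtz, 2002).

Higher-order expansions of values appear in Tang et al. (2020) and Farias et al. (2022), and joint moments over several steps appear in Kwon et al. (2023). Theorem 4.1 below slows down the construction of Tian et al. (2021). The product structure in Theorem 4.2 resembles the lower bounds for polynomial bandits of Huang et al. (2021).

## 2 Preliminaries

The states form disjoint layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, each of size $S$, and there are $A$ actions. Every episode starts at $s_{\rm init}\in\mathcal S_1$ and ends in $\mathcal S_{H+1}$. A *pair* is $z=(s,a)$ with $s\in\mathcal S_h$ for some $h\le H$, so there are $N=HSA$ pairs. For each episode $k\in[K]$, an oblivious adversary chooses costs $c^k(z)\in[0,1]$ and distributions $p^k(\cdot\mid z)$ over the next layer.

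The learner may choose its actions based on the entire history. It observes its states as the episode unfolds, and at the end it observes the costs of the pairs it visited. Let $V^k(\pi)$ be the expected cost of a Markov policy $\pi$ under $(p^k,c^k)$. The *regret* is
$$R_K=\mathbb E\Big[\sum_{k=1}^K\sum_{h=1}^H c^k(s^k_h,a^k_h)\Big]-\min_\pi\sum_{k=1}^K V^k(\pi).$$
No state is visited twice in an episode, so a randomized Markov policy is a mixture of deterministic ones. The minimum is therefore attained by some $\pi^*$ in the set $\Pi$ of deterministic Markov policies. Note that $\ln|\Pi|=HS\ln A\le N$.

**Assumption 2.1 ($\epsilon$-perturbed transitions).** There is an unknown $\bar p$ such that $\|p^k(\cdot\mid z)-\bar p(\cdot\mid z)\|_1\le\epsilon$ for all $k$ and $z$.

The assumption places no limit on how fast the transitions change. It covers Markov games against an unobserved sequence of Markov opponents whose actions affect the costs arbitrarily and each transition distribution by at most $\epsilon$.

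**Additional notations.** We write $\mathbb E_k$ for expectation given the history before episode $k$, and $\langle\mu,f\rangle=\sum_{\pi}\mu(\pi)f(\pi)$. The notation $\tilde O$ hides factors logarithmic in $NK$. Formally, $\alpha^*(\beta)$ is the infimum of all $\alpha$ with the following property: for some constant $c$ and all $H,S,A,K\ge2$, some learner has $R_K\le N^cK^\alpha$ on every $N^{-\beta}$-perturbed sequence.

**Simplifying assumptions.** We assume $H,S,A,K\ge2$, and that $K$ and $\epsilon$ are known.

## 3 SCH for Perturbed Transitions

SCH (Algorithm 1) runs exponential weights over $\Pi$. We describe one episode and omit its index where possible. The algorithm takes an integer order $m\ge1$ and a cutoff $W\ge1$, and sets
$$\Gamma=\min\{W,e^{2\epsilon NS}\},\qquad D=2\Gamma N^m+e^8K(\epsilon N)^{2m},$$
$$\eta=\sqrt{\tfrac N{DK}},\qquad \gamma=\tfrac HK,\qquad \zeta=\sqrt{\tfrac{eN}K},\qquad n=\big\lceil 2\epsilon^{-2}\ln(2^SNK^2)\big\rceil .$$

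> **Algorithm 1: Scenario-Completed Hedge**
>
> **Initialization:** let $\mu^1$ be uniform on $\Pi$.
>
> **For** $k=1,\dots,K$:
> 1. Draw $\pi^k\sim\mu^k$ and play it.
> 2. *Policy evaluation.* Complete the trajectory to a scenario $\omega$. Compute $\hat U^k(\pi)$ by Eq. (4) and $\tilde U^k(\pi)$ by Eq. (5) for all $\pi\in\Pi$.
> 3. *Policy improvement.* Set $\mu^{k+1}(\pi)\propto\mu^k(\pi)e^{-\eta\tilde U^k(\pi)}$.

A pair is *known* if it was visited in at least $n$ earlier episodes. Let $\mathcal Y$ be the set of known pairs. For $z\in\mathcal Y$, let $\tilde p(\cdot\mid z)$ be the empirical distribution of its first $n$ successors, and define
$$\hat p(s'\mid z)=(1-\tfrac\epsilon2)\,\tilde p(s'\mid z)+\tfrac\epsilon{2S},\qquad \Delta=p^k-\hat p .$$

A *scenario* $\omega$ assigns a successor $\omega_z$ to every $z\in\mathcal Y$. We abbreviate $\hat p_z=\hat p(\omega_z\mid z)$ and $\Delta_z=\Delta(\omega_z\mid z)$. A policy $\pi\in\Pi$ follows a deterministic path in $\omega$, which we stop just before its first unknown pair. Let $\tau(\pi,\omega)\subseteq\mathcal Y$ be the set of pairs on this path, and let
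$$L(\pi,\omega)=\frac1H\sum_{y\in\tau(\pi,\omega)}c^k(y).$$

To *complete* its trajectory, the learner sets $\omega_z$ to the observed successor for each pair visited before the first unknown pair. It draws every other $\omega_z$ independently from $\hat p(\cdot\mid z)$. It then knows $L(\pi^k,\omega)$. Given $\pi^k=\pi$, and writing $\tau=\tau(\pi,\omega)$, the scenario has law
$$P(\omega\mid\pi)=\prod_{z\in\tau}(\hat p_z+\Delta_z)\prod_{z\in\mathcal Y\setminus\tau}\hat p_z=\sum_{Z\subseteq\tau}w_Z(\omega),\qquad w_Z(\omega)=\prod_{z\in Z}\Delta_z\prod_{z\in\mathcal Y\setminus Z}\hat p_z. \tag{1}$$
The coefficient $w_Z(\omega)$ does not depend on $\pi$, and it has order $|Z|$ in the perturbation. Thus, within each scenario, we face a linear regression problem with rapidly decaying coefficients.

To control the variance, we discard paths that use too many unlikely transitions. Define
$$\chi(\pi,\omega)=\mathbb I\Big\{\prod_{z\in\tau(\pi,\omega)}\big(1+\tfrac{2\epsilon}{\hat p_z}\big)\le W\Big\},\qquad \nu(\omega)=\min\Big\{W\prod_{z\in\mathcal Y}\hat p_z,\ \prod_{z\in\mathcal Y}(\hat p_z+2\epsilon)\Big\}. \tag{2}$$
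The feature vector $\phi_\omega(\pi)$ has one coordinate for each $Z\subseteq\mathcal Y$ and $y\in\mathcal Y$:
$$\phi_\omega(\pi)_{Z,y}=\chi(\pi,\omega)\,\mathbb I\big\{Z\cup\{y\}\subseteq\tau(\pi,\omega)\big\}\sqrt{\frac{a_Z(\omega)}{\nu(\omega)}},\qquad a_Z(\omega)=(16\epsilon^2N)^{|Z|}\prod_{z\in\mathcal Y\setminus Z}\hat p_z. \tag{3}$$
Let $\Sigma_\omega=\sum_\pi\mu(\pi)\phi_\omega(\pi)\phi_\omega(\pi)^\top$ and $\Lambda_\omega=\Sigma_\omega+\gamma I$. Our estimator and its variance proxy are
$$\hat U(\pi)=\phi_\omega(\pi)^\top\Lambda_\omega^{-1}\phi_\omega(\pi^k)\,L(\pi^k,\omega),\qquad v(\pi)=\sum_{\omega'}\nu(\omega')\,\|\phi_{\omega'}(\pi)\|^2_{\Lambda_{\omega'}^{-1}}, \tag{4}$$
where $\|x\|_M^2=x^\top Mx$. Finally, with the bonus $b(\pi)=2\eta v(\pi)+\zeta\sqrt{v(\pi)}$, the optimistic estimate is
$$\tilde U(\pi)=\mathbb I\{b(\pi)\le1\}\Big(\hat U(\pi)\,\mathbb I\big\{|\hat U(\pi)|\le\tfrac1{2\eta}\big\}-b(\pi)\Big). \tag{5}$$

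**Theorem 3.1.** *Under Assumption 2.1 with $0<\epsilon\le1/N$, SCH guarantees*
$$R_K=O\Big(H\sqrt{\Gamma N^{m+1}K}+H\sqrt N\,(\epsilon N)^mK+\frac{HK}W+\frac{HN(S+\log NK)}{\epsilon^2}\Big),$$
*where the hidden constant is absolute.*

The linear term now has order $\epsilon^m$, and we are free to choose $m$. Letting $m$ grow with $K$ makes the regret sublinear.

**Corollary 3.2.** *Let $\epsilon=N^{-\beta}$ with $\beta>1$. With suitable parameters, SCH guarantees the following.*

*(a) If $\epsilon NS\le1$, which holds whenever $\beta\ge2$, then $R_K=\tilde O\big(N^4K^{\frac12+\frac1{4\beta-2}}\big)$.*

*(b) If $\beta\le2$, then $R_K=\tilde O\big(N^6K^{\frac{2\beta-1}{3\beta-2}}\big)$.*

Both exponents are below $1$. Hence any inverse-polynomial average regret is reached after polynomially many episodes. The average regret guaranteed by Jin et al. (2023) stops improving at $\mathrm{poly}(N)\epsilon$. On the other hand, their algorithm is efficient and tolerates occasional large corruptions.

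*Proof sketch of Theorem 3.1.* We decompose the regret into the cost of discarding paths (Trunc), the estimation bias for the learner and for $\pi^*$ (Bias$_1$ and Bias$_2$), and the regret of exponential weights (Reg). Discarding a path only lowers its cost, so it is charged to the learner alone.

By Eq. (1), the regression is exactly realizable in every scenario. Its only bias comes from the ridge term, and the bonus covers this bias. All remaining terms are controlled by $\langle\mu,v\rangle$, which is an effective dimension. The coordinates with $|Z|<m$ contribute $O(\Gamma N^m)$ to it, and the others contribute $O(K(\epsilon N)^{2m})$.

Completing the trajectory is what lets us index features by pairs. Indexing them by pairs together with their successors would replace the base $N$ by $NS$. The full proof is in Appendix A. ∎

## 4 Lower Bounds for Perturbed Transitions

All results in this section hold even if the learner knows $\bar p$. They are proved in Appendix B. We first show that the condition $\beta>1$ cannot be relaxed to any $\beta<1$.

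**Theorem 4.1.** *Let $S=6$, $A=2$ and $\epsilon\le1$. Let $d\ge2$ be an integer and $T=\lceil\frac2\epsilon\ln(8d)\rceil$, and assume $d(T+1)\le H-1$. For every learner and every $K\le2^{d-1}$, some $\epsilon$-perturbed sequence has $R_K\ge K/8$.*

For $\epsilon=N^{-\beta}$ with $0<\beta<1$, we can take $d=\Theta(N^{1-\beta}/\log N)$. The regret is then linear for superpolynomially many episodes, so $\alpha^*(\beta)=1$.

Next, we show that the factor $N^{m/2}$ in Theorem 3.1 is needed.

**Theorem 4.2.** *Let $\epsilon H\le1$, $m\ge1$ and $g=1+\lceil\log_2S\rceil$, and assume $\ell=\lfloor\frac{H-1}{mg}\rfloor\ge1$. For every learner, some $\epsilon$-perturbed sequence has*
$$R_K\ge\frac1{16}\min\Big\{\Big(\frac{\epsilon\sqrt\ell}{64}\Big)^mK,\ \sqrt{\Big(\frac{\ell SA}{18}\Big)^mK}\Big\}.$$

For fixed $m$, the base $\ell SA$ equals $N$ up to a logarithmic factor. To derive the exponent, fix $m$ and $\beta\ge1$, and take $S=A=2$ and $K=\lceil N^{2\beta m}\rceil$. As $H\to\infty$, both terms in the minimum are $\Omega(N^{m(\beta+1/2)})$. A guarantee $N^cK^\alpha$ therefore requires $c+2\beta m\alpha\ge m(\beta+\frac12)$. Letting $m\to\infty$ gives $\alpha^*(\beta)\ge\frac12+\frac1{4\beta}$.

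Finally, the improvement in Section 3 is not available to efficient learners.

**Theorem 4.3.** *Fix an integer $\beta\ge1$ and constants $c$ and $\alpha<1$. Let $S=A=2$ and $\epsilon=N^{-\beta}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner running in time $\mathrm{poly}(N,K)$ guarantees $R_K\le\epsilon K/200+N^cK^\alpha$. This holds even if $(p^k,c^k)$ is revealed after each episode.*

## 5 Future Work

We determine $\alpha^*(\beta)$ only up to $O(\beta^{-2})$, and we do not know whether $\alpha^*(1)<1$. Our threshold is a worst case over $H$, $S$ and $A$, attained by long and narrow MDPs. Wide MDPs may tolerate perturbations larger than $1/N$. It would also be useful to adapt to an unknown $\epsilon$, and to allow a few episodes with large corruptions.

## References

- Abbasi-Yadkori, Y., Bartlett, P., Kanade, V., Seldin, Y., and Szepesvári, C. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NeurIPS, 2013.
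- Brafman, R. and Tennenholtz, M. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
- Chatterji, N., Pacchiano, A., and Bartlett, P. Online learning with kernel losses. ICML, 2019.
- Dani, V., Hayes, T., and Kakade, S. The price of bandit information for online optimization. NeurIPS, 2007.
- Even-Dar, E., Kakade, S., and Mansour, Y. Online Markov decision processes. Mathematics of Operations Research, 2009.
- Farias, V., Li, A., Peng, T., and Zheng, A. Markovian interference in experiments. NeurIPS, 2022.
- Håstad, J. Some optimal inapproximability results. JACM, 2001.
- Huang, B., Huang, K., Kakade, S., Lee, J., Lei, Q., Wang, R., and Yang, J. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
- Jin, C., Jin, T., Luo, H., Sra, S., and Yu, T. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.
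- Jin, T., Liu, J., Rouyer, C., Chang, W., Wei, C.-Y., and Luo, H. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS, 2023.
- Kulkarni, A., Nguyen, K., Chang, W., and Dai, Y. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. Reward-mixing MDPs with few latent contexts are learnable. ICML, 2023.
- Lancewicki, T., Rosenberg, A., and Sotnikov, D. Delay-adapted policy optimization and improved regret for adversarial MDP with delayed bandit feedback. ICML, 2023.
- Li, M. and Tsuchiya, T. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- Liu, J., Luo, H., Zhang, Z., and Ratliff, L. Online learning for uninformed Markov games. arXiv:2602.07205, 2026.
- Liu, Q., Wang, Y., and Jin, C. Learning Markov games with adversarial opponents. ICML, 2022.
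- Luo, H., Wei, C.-Y., and Lee, C.-W. Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. NeurIPS, 2021.
- Ng, A. and Jordan, M. PEGASUS: a policy search method for large MDPs and POMDPs. UAI, 2000.
- Radanovic, G., Devidze, R., Parkes, D., and Singla, A. Learning to collaborate in Markov decision processes. ICML, 2019.
- Schlisselberg, O., Lancewicki, T., and Mansour, Y. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.
- Tang, Y., Valko, M., and Munos, R. Taylor expansion policy optimization. ICML, 2020.
- Tian, Y., Wang, Y., Yu, T., and Sra, S. Online learning in unknown Markov games. ICML, 2021.
- Wang, Y., Ji, K., Shi, M., and Zou, S. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.
- Yu, J. Y. and Mannor, S. Online learning in Markov decision processes with arbitrarily changing rewards and transitions. GameNets, 2009.
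- Zhang, M. B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

# Appendix

## A Scenario-Completed Hedge with Unknown Nominal Transition

If $ND>K$, Theorem 3.1 follows from $R_K\le HK\le H\sqrt{NDK}$. So assume $ND\le K$. Since also $D\ge2N$ and $K\ge2$, we have $2\le1/\eta\le K$. By Eq. (5), it always holds that
$$|\tilde U^k(\pi)|\le\tfrac1{2\eta}+1\le\tfrac1\eta\le K. \tag{6}$$

### A.1 The good event

Let $G^k$ be the event that $\|p^k(\cdot\mid z)-\hat p(\cdot\mid z)\|_1\le4\epsilon$ for every pair $z$ known at the start of episode $k$. This event is determined by the history before episode $k$. On $G^k$, the positive entries of $\Delta(\cdot\mid z)$ sum to at most $2\epsilon$.

**Lemma A.1 (The Good Event).** $\Pr[\bigcap_kG^k]\ge1-K^{-2}$.

*Proof.* Fix a pair $z$ and a vector $f\in\{\pm1\}^S$. At each of the first $n$ visits to $z$, consider $f(s')-\langle p^k(\cdot\mid z),f\rangle$, where $k$ is the episode of the visit and $s'$ is the observed successor. Pad with zeros if there are fewer than $n$ visits. These are martingale differences, each with conditional range of length at most $2$. By the Azuma–Hoeffding inequality, their sum exceeds $n\epsilon$ with probability at most $e^{-n\epsilon^2/2}\le(2^SNK^2)^{-1}$.

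Take a union bound over $z$ and $f$. Then, for each known $z$, $\tilde p(\cdot\mid z)$ is within $\ell_1$-distance $\epsilon$ of an average of distributions $p^j(\cdot\mid z)$. It is therefore within $2\epsilon$ of $\bar p(\cdot\mid z)$ and within $3\epsilon$ of every $p^k(\cdot\mid z)$. Passing from $\tilde p$ to $\hat p$ adds at most $\epsilon$. ∎

### A.2 Proof of the main theorem

*Proof of Theorem 3.1.* Define the truncated value
$$U^k(\pi)=\sum_\omega P(\omega\mid\pi)\,\chi(\pi,\omega)\,L(\pi,\omega).$$
This is the expected normalized cost of $\pi$ in episode $k$ after some costs are replaced by zero. Hence $0\le U^k(\pi)\le V^k(\pi)/H\le1$, and
$$
\begin{aligned}
\frac{R_K}H\le\ &\underbrace{\mathbb E\sum_k\langle\mu^k,V^k/H-U^k\rangle}_{\rm Trunc}+\underbrace{\mathbb E\sum_k\langle\mu^k,U^k-\tilde U^k\rangle}_{{\rm Bias}_1}\\
&+\underbrace{\mathbb E\sum_k\big(\langle\mu^k,\tilde U^k\rangle-\tilde U^k(\pi^*)\big)}_{\rm Reg}+\underbrace{\mathbb E\sum_k\big(\tilde U^k(\pi^*)-U^k(\pi^*)\big)}_{{\rm Bias}_2}.
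\end{aligned}
$$
Lemmas A.3–A.5 bound the four terms and give
$$\frac{R_K}H\le\frac N\eta+8\eta DK+2\zeta\sqrt DK+Nn+\frac{e^5K}W+5\le13\sqrt{NDK}+Nn+\frac{e^5K}W+5 .$$
Substituting $D$ and $n$ proves the theorem. ∎

*Proof of Corollary 3.2.* (a) Take $W=K$, so that $\Gamma\le e^2$. There are three cases.

- If $K\ge\epsilon^{-4}$, take $m=\lceil\log_NK/(2\beta-1)\rceil$. Then $K(\epsilon N)^{2m}\le N^m\le NK^{1/(2\beta-1)}$. The last term in Theorem 3.1 is $\tilde O(N^2\sqrt K)$, so the claim follows.
- If $(NS)^4\le K<\epsilon^{-4}$, run SCH with $m=2$ and with $K^{-1/4}\in(\epsilon,\frac1{NS}]$ in place of $\epsilon$. The regret is $\tilde O(N^4\sqrt K)$.
- If $K<(NS)^4$, then $R_K\le HK\le N^4\sqrt K$.

(b) Take $W=K^{(\beta-1)/(3\beta-2)}$ and $m=\lceil\log_NK/(3\beta-2)\rceil$. Then $\Gamma\le W$, $N^m\le NK^{1/(3\beta-2)}$ and $(\epsilon N)^m\le1/W$. The first three terms in Theorem 3.1 are $O(N^2K^{(2\beta-1)/(3\beta-2)})$, and the last is $\tilde O(N^6)$. ∎

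### A.3 Properties of the estimator

**Lemma A.2.** *In every episode $k$:*

*(a) $\langle\mu,v\rangle\le D$.*

*(b) On $G^k$, $\mathbb E_k[\hat U(\pi)^2]\le v(\pi)$ for all $\pi$.*

*(c) On $G^k$, $|\mathbb E_k[\hat U(\pi)]-U(\pi)|\le\zeta\sqrt{v(\pi)}$ for all $\pi$.*

*Proof.* (a) We have $\langle\mu,v\rangle=\sum_\omega\nu(\omega)\,\mathrm{tr}(\Lambda_\omega^{-1}\Sigma_\omega)$. A positive definite matrix $\Lambda$ satisfies $(\Lambda^{-1})_{ii}\ge1/\Lambda_{ii}$. Therefore
$$\mathrm{tr}(\Lambda_\omega^{-1}\Sigma_\omega)=\sum_i\big(1-\gamma(\Lambda_\omega^{-1})_{ii}\big)\le\sum_i\min\big\{1,(\Sigma_\omega)_{ii}/\gamma\big\}.$$
There are at most $N\sum_{j<m}N^j\le2N^m$ coordinates $(Z,y)$ with $|Z|<m$. By Eq. (2), $\sum_\omega\nu(\omega)\le\min\{W,(1+2\epsilon S)^N\}\le\Gamma$. So these coordinates contribute at most $2\Gamma N^m$.

For the other coordinates, fix $\pi$ and a set of layers $I\subseteq[H]$. Consider the scenarios in which $\tau(\pi,\omega)$ has a pair in every layer of $I$, and let $Z_I(\omega)$ be the set of those pairs. Summing over these scenarios,
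$$\sum_\omega\ \prod_{z\in\mathcal Y\setminus Z_I(\omega)}\hat p_z\le S^{|I|}.$$
To see this, group the scenarios by the path of $\pi$, including its last state. Each coordinate off the path sums to $1$. Then sum over the path from the last layer backwards. A layer outside $I$ contributes a factor of at most $1$, and a layer in $I$ contributes a factor of at most $S$.

There are at most $H$ choices of $y$ on a path. By Eq. (3),
$$\sum_\omega\nu(\omega)\sum_{|Z|\ge m,\ y}\phi_\omega(\pi)_{Z,y}^2\le H\sum_{j\ge m}\binom Hj(16\epsilon^2NS)^j\le H\sum_{j\ge m}\frac{8^j(\epsilon N)^{2j}}{j!}\le e^8H(\epsilon N)^{2m},$$
where we used $HS\le N/2$ and $\epsilon N\le1$. Averaging over $\pi\sim\mu$ and dividing by $\gamma=H/K$ proves (a).

(b) On $G^k$ we have $\Delta_z\le2\epsilon$. By Eqs. (1) and (2), $P(\omega\mid\pi')\le\nu(\omega)$ whenever $\chi(\pi',\omega)=1$. Otherwise $\phi_\omega(\pi')=0$. Since $0\le L\le1$,
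$$\mathbb E_k[\hat U(\pi)^2]\le\sum_\omega\nu(\omega)\,\phi_\omega(\pi)^\top\Lambda_\omega^{-1}\Sigma_\omega\Lambda_\omega^{-1}\phi_\omega(\pi)\le v(\pi).$$

(c) Define the vector $\theta_\omega$ by
$$(\theta_\omega)_{Z,y}=\frac{c^k(y)}H\,w_Z(\omega)\sqrt{\frac{\nu(\omega)}{a_Z(\omega)}}.$$
By Eqs. (1) and (3), every $\pi'$ satisfies $\phi_\omega(\pi')^\top\theta_\omega=\chi(\pi',\omega)P(\omega\mid\pi')L(\pi',\omega)$. Hence $U(\pi)=\sum_\omega\phi_\omega(\pi)^\top\theta_\omega$. Moreover, since $\phi_\omega(\pi')$ vanishes when $\chi(\pi',\omega)=0$,
$$\mathbb E_k[\hat U(\pi)]=\sum_\omega\phi_\omega(\pi)^\top\Lambda_\omega^{-1}\Sigma_\omega\theta_\omega=U(\pi)-\gamma\sum_\omega\phi_\omega(\pi)^\top\Lambda_\omega^{-1}\theta_\omega .$$
Using $\Lambda_\omega\succeq\gamma I$ and the Cauchy–Schwarz inequality twice,
$$|\mathbb E_k[\hat U(\pi)]-U(\pi)|\le\sqrt\gamma\sum_\omega\|\phi_\omega(\pi)\|_{\Lambda_\omega^{-1}}\|\theta_\omega\|_2\le\Big(\gamma\,v(\pi)\sum_\omega\frac{\|\theta_\omega\|_2^2}{\nu(\omega)}\Big)^{1/2}.$$
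For each fixed $Z$, the sum of $w_Z(\omega)^2/a_Z(\omega)$ over $\omega$ factors over the pairs. Thus, on $G^k$,
$$\sum_\omega\frac{\|\theta_\omega\|_2^2}{\nu(\omega)}\le\frac N{H^2}\sum_{Z\subseteq\mathcal Y}\prod_{z\in Z}\frac{\|\Delta(\cdot\mid z)\|_2^2}{16\epsilon^2N}\le\frac N{H^2}\Big(1+\frac1N\Big)^N\le\frac{eN}{H^2}.$$
Finally, $\gamma eN/H^2\le\zeta^2$. ∎

### A.4 Bound on Trunc

**Lemma A.3.** ${\rm Trunc}\le Nn+e^5K/W+1$.

*Proof.* The difference $V^k(\pi)/H-U^k(\pi)$ is at most the probability that $\pi$ visits an unknown pair plus the probability that $\chi=0$. Each pair is visited at most $n$ times while it is unknown. So the first probabilities sum to at most $Nn$ in expectation.

For the second probability, assume $G^k$ holds. Since $\hat p\ge\epsilon/(2S)$, every known pair $z$ satisfies
$$\sum_{s'}\frac{p^k(s'\mid z)}{\hat p(s'\mid z)}=S+\sum_{s'}\frac{\Delta(s'\mid z)}{\hat p(s'\mid z)}\le S+2\epsilon\cdot\frac{2S}\epsilon=5S .$$
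Given the trajectory so far, each factor of the product that defines $\chi$ therefore has mean at most $1+10\epsilon S$. The product has mean at most $e^{10\epsilon HS}\le e^5$, so Markov's inequality gives $\Pr[\chi=0]\le e^5/W$. By Lemma A.1, episodes in which $G^k$ fails contribute at most $K\cdot K^{-2}\le1$. ∎

### A.5 Bound on Bias$_1$ and Bias$_2$

**Lemma A.4.** ${\rm Bias}_1\le4\eta DK+2\zeta\sqrt DK+2$ *and* ${\rm Bias}_2\le1$.

*Proof.* We claim that, on $G^k$, every $\pi$ satisfies
$$U(\pi)-2b(\pi)\le\mathbb E_k[\tilde U(\pi)]\le U(\pi). \tag{7}$$
Note that $b(\pi)$ is determined before the episode. If $b(\pi)>1$, then $\tilde U(\pi)=0$, and Eq. (7) follows from $U(\pi)\in[0,1]$.

Otherwise, dropping the values with $|\hat U(\pi)|>1/(2\eta)$ changes the mean by at most $2\eta\,\mathbb E_k[\hat U(\pi)^2]$. By Lemma A.2(b) and (c), the resulting mean is within $b(\pi)$ of $U(\pi)$. Subtracting $b(\pi)$ gives Eq. (7).

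By Lemma A.2(a) and Jensen's inequality, $\langle\mu,b\rangle\le2\eta D+\zeta\sqrt D$. By Eq. (6) and Lemma A.1, episodes in which $G^k$ fails add at most $2$ to Bias$_1$ and at most $1$ to Bias$_2$. ∎

### A.6 Bound on Reg

**Lemma A.5.** ${\rm Reg}\le N/\eta+4\eta DK+1$.

*Proof.* By Eq. (6), $|\eta\tilde U^k|\le1$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$-\ln|\Pi|-\eta\sum_k\tilde U^k(\pi^*)\le\sum_k\ln\langle\mu^k,e^{-\eta\tilde U^k}\rangle\le\sum_k\big\langle\mu^k,-\eta\tilde U^k+\eta^2(\tilde U^k)^2\big\rangle .$$
Therefore ${\rm Reg}\le N/\eta+\eta\,\mathbb E\sum_k\langle\mu^k,(\tilde U^k)^2\rangle$. On $G^k$ we have $\mathbb E_k[\tilde U(\pi)^2]\le2v(\pi)+2$, whose average under $\mu$ is at most $4D$. The remaining episodes contribute at most $\eta\cdot K\cdot K^{-2}\cdot\eta^{-2}\le1$. ∎

## B Proofs of the Lower Bounds

Each construction fixes a hidden parameter or an input graph, and then draws $(p^k,c^k)$ independently across episodes before play begins. We lower bound the expected regret against one fixed policy. Some realized sequence then has at least this regret. In B.1 and B.2 we may assume that the learner is deterministic, by conditioning on its internal randomness.

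### B.1 Proof of Theorem 4.1

**Construction.** The states in each layer are $(b,x)\in\{0,1\}\times\{0,1,\bot\}$, and the initial state is $(0,\bot)$. There are $d$ stages of $T+1$ steps each. In the first step of a stage, action $a\in\{0,1\}$ moves $(b,x)$ to $(b,a)$. We say that the learner *commits* to $a$. In all other steps, the nominal transition leaves the state unchanged.

Draw a hidden $\sigma\in\{0,1\}^d$ uniformly. In every episode, draw fresh uniform bits $t_{j,a}$ for $j\in[d]$ and $a\in\{0,1\}$. In each of the last $T$ steps of stage $j$, a state $(b,a)$ with $a\ne\bot$ moves to $(b\oplus t_{j,a},\bot)$ with probability $\epsilon/2$. This perturbation has $\ell_1$-size $\epsilon$. The only cost is at step $H$, and it equals $b\oplus t_{1,\sigma_1}\oplus\dots\oplus t_{d,\sigma_d}$.

**The comparator.** The policy that commits to $\sigma_j$ in stage $j$ has cost zero if the perturbed move occurs in every stage. Its expected cost is therefore at most $de^{-\epsilon T/2}\le1/8$.

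**The learner.** Let $a^k\in\{0,1\}^d$ be the learner's commitments in episode $k$. If $a^k_j\ne\sigma_j$ for some $j$, the trajectory does not use $t_{j,\sigma_j}$. Given the past and the trajectory, the cost is then a fair coin.

Consider a null environment with the same transitions, in which the cost is always an independent fair coin. A history in which no $a^k$ equals $\sigma$ has the same probability under $\sigma$ as under the null. Under the null, $\sigma$ is independent of the history, and the learner tries at most $K$ vectors. Averaging over $\sigma$, the learner thus never tries $\sigma$ with probability at least $1-K2^{-d}\ge1/2$. Its expected cost in each episode is at least $1/4$, so the regret is at least $K/8$. ∎

### B.2 Proof of Theorem 4.2

**Construction.** One state in each layer is *dead*, and it leads only to dead states. A *gadget* takes $g$ steps. In the first $g-1$ steps, a deterministic binary tree lets the learner move from a root to any of the $S-1$ live states. In the last step it picks an action, and thereby one of $(S-1)A$ pairs.

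Let $B=\lfloor(S-1)A/2\rfloor\ge SA/6$. Label $2B$ of these pairs by the vectors $\pm e_1,\dots,\pm e_B\in\mathbb R^B$, and label the leftover pair, if any, by $0$. Nominally, each of these pairs leads to the next root. We concatenate $m$ blocks of $\ell$ gadgets, indexed by $(j,l)\in[m]\times[\ell]$, and pad with deterministic steps up to step $H$.

Draw hidden labels $\sigma_{j,l}\in\{\pm e_1,\dots,\pm e_B\}$ independently and uniformly. Let $0<\delta\le\epsilon/8$ and $u=\ell^{-1/2}$. In every episode, draw independent uniform vectors $\xi_{j,l}\in\{\pm1\}^B$. In gadget $(j,l)$, the pair with label $a$ leads to the next root with probability $1-\delta+\delta\langle\xi_{j,l},a\rangle$, and otherwise to the dead state. This perturbation has $\ell_1$-size at most $4\delta\le\epsilon$.

Also draw a sign $t\in\{\pm1\}$ with
$$\mathbb E[t\mid\xi]=\prod_{j=1}^m\sin\Big(u\sum_{l=1}^\ell\langle\xi_{j,l},\sigma_{j,l}\rangle\Big).$$
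The only cost is at step $H$. It equals $1/2$ in the dead state and $(1-t)/2$ otherwise.

**One episode.** While the learner is alive, its states are determined by its own actions. So, given the past, its play is described by a vector of labels $a=(a_{j,l})$. The law of the time of death does not depend on $\sigma$, and the survival probability is $q=(1-\delta)^{m\ell}\ge7/8$.

For a single gadget,
$$\mathbb E\Big[e^{\mathrm iu\langle\xi,\sigma\rangle}\big(1-\delta+\delta\langle\xi,a\rangle\big)\Big]=(1-\delta)\cos u+\mathrm i\,\delta\langle\sigma,a\rangle\sin u .$$
By independence, the learner survives and sees $t=\pm1$ with probability $(q\pm f_\sigma(a))/2$, where
$$f_\sigma(a)=\prod_{j=1}^mF_j,\qquad F_j=\mathrm{Im}\prod_{l=1}^\ell\big((1-\delta)\cos u+\mathrm i\,\delta\langle\sigma_{j,l},a_{j,l}\rangle\sin u\big).$$
Its expected cost is $(1-f_\sigma(a))/2$.

**The function $f_\sigma$.** Write $(1-\delta)\cos u+\mathrm i\delta\sin u=re^{\mathrm i\varphi}$. From $\tan\varphi=\frac\delta{1-\delta}\tan u$ and $u\le1$ we get $\delta u/2\le\varphi\le2\delta u$, and so $\varphi\ell\le1/4$. Also,
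$$1\ge r^\ell\ge(1-\delta)^\ell\Big(1-\frac1{2\ell}\Big)^\ell\ge\frac7{16}.$$
Let $X_j=\sum_l\langle\sigma_{j,l},a_{j,l}\rangle$. Each inner product lies in $\{0,\pm1\}$. Hence $F_j=r_j\sin(\varphi X_j)$ for some $0<r_j\le r^\ell$, and $r_j=r^\ell$ if $a=\sigma$. Define
$$F_*=r^\ell\sin(\varphi\ell),\qquad\text{so that}\qquad\frac14\ge F_*\ge\frac2\pi r^\ell\varphi\ell\ge\frac{\delta\sqrt\ell}8 .$$
Then $|F_j|\le F_*$, and $F_j=F_*$ when $a=\sigma$.

For fixed $a$, $F_j$ is an odd function of the hidden labels of block $j$. Moreover, $\mathbb E_\sigma F_j^2\le r^{2\ell}\varphi^2\ell/B\le3F_*^2/(\ell B)$. With $\kappa=F_*^m$ and $M=(\ell B/3)^m$, we obtain
$$f_\sigma(\sigma)=\kappa,\qquad|f_\sigma(a)|\le\kappa,\qquad\mathbb E_\sigma f_\sigma(a)=0,\qquad\mathbb E_\sigma f_\sigma(a)^2\le\kappa^2/M .$$

**Information bound.** Let $\mathbb P_\sigma$ be the law of the history. Let $\mathbb P_0$ be its law when $t$ is an independent fair sign. Since $|f_\sigma(a)|/q\le2/7$, an episode played with labels $a$ contributes
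$$-\frac q2\ln\Big(1-\frac{f_\sigma(a)^2}{q^2}\Big)\le2f_\sigma(a)^2$$
to $\mathrm{KL}(\mathbb P_0\|\mathbb P_\sigma)$. Under $\mathbb P_0$, the labels $a^k$ of episode $k$ are independent of $\sigma$. The chain rule thus gives $\mathbb E_\sigma\mathrm{KL}(\mathbb P_0\|\mathbb P_\sigma)\le2K\kappa^2/M$.

Suppose $\kappa^2\le M/(16K)$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_0$ and $\mathbb P_\sigma$ is at most $1/4$ on average over $\sigma$. The quantity $\frac1K\sum_kf_\sigma(a^k)$ lies in $[-\kappa,\kappa]$, and its mean under $\mathbb P_0$ is zero on average over $\sigma$. Its average mean under $\mathbb P_\sigma$ is therefore at most $\kappa/2$. So the regret against the Markov policy $a=\sigma$ is at least $K\kappa/4$.

Finally, $\kappa$ is continuous in $\delta$ and tends to $0$ as $\delta\to0$. At $\delta=\epsilon/8$ it is at least $(\epsilon\sqrt\ell/64)^m$. We can thus choose $\delta$ so that
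$$\kappa=\min\Big\{(\epsilon\sqrt\ell/64)^m,\ \sqrt{M/(16K)}\Big\}.$$
Since $M\ge(\ell SA/18)^m$, the theorem follows. ∎

### B.3 Proof of Theorem 4.3

We use the theorem of Håstad (2001) that approximating Max-Cut within any ratio larger than $16/17$ is NP-hard. Take a graph on the vertex set $[H]$ whose edge weights sum to $1$. Its maximum cut satisfies $\mathrm{OPT}\ge1/2$.

**Construction.** Each layer has a live state and a dead state. The episode starts live, and the nominal transition preserves the state. In every episode, draw an edge $i<j$ according to its weight, together with a uniform bit $t$. At step $i$, action $t$ moves the live state to the dead state with probability $\epsilon/2$. At step $j$, action $1-t$ costs $1$ in the live state. All other costs are zero.

**Reduction.** Given the past and the learner's random bits, let $a^k\in\{0,1\}^H$ be the actions it would take in episode $k$ if it stayed live throughout. We can compute $a^k$ in polynomial time by running a copy of the learner. The expected cost of the episode is
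$$\mathbb E_{i,j,t}\Big[\mathbb I\{a^k_j\ne t\}\Big(1-\frac\epsilon2\mathbb I\{a^k_i=t\}\Big)\Big]=\frac12-\frac\epsilon4\,\mathrm{cut}(a^k).$$
Every cut is realized by a Markov policy. Hence the expected regret is at least $\frac\epsilon4\sum_k\mathbb E[\mathrm{OPT}-\mathrm{cut}(a^k)]$.

Choose $K=\mathrm{poly}(N)$ so that $N^cK^\alpha\le\epsilon K/1800$. The assumed guarantee is then at most $\epsilon K/180$, which implies $\mathbb E[\mathrm{OPT}-\max_k\mathrm{cut}(a^k)]\le1/45$. By Markov's inequality, with probability at least $1/9$ some $a^k$ satisfies
$$\mathrm{cut}(a^k)\ge\mathrm{OPT}-\tfrac1{40}\ge0.95\cdot\mathrm{OPT}.$$
Repeating the simulation a constant number of times gives a randomized polynomial-time $0.95$-approximation for Max-Cut. Since $0.95>16/17$, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
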